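\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\bc}{\mathbf{c}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{The smallest effect that an A/B test with finite inventory can detect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The chi-squared test can lose its significance level when two versions of a website sell from the same finite inventory. We ask what the best possible experiment can achieve. Each of $n$ independent visitors buys one unit of the first available good on a random preference list, if there is such a good. The law of the list depends on the version and is arbitrary and unknown. The website may assign versions adaptively and may withhold goods from at most $m$ visitors. Suppose that the scarce goods have stocks $c_1,\ldots,c_K$ with total $C$, where $2\max_j c_j\le C\le n/8$. We prove that the smallest gain in expected sales that can be detected uniformly over all preferences is of the order
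\[
\sqrt n+\min\{C,n/\sqrt m\}+\textstyle\sum_{j}\min\{c_j,\sqrt{c_jn/m}\},
\]
up to a power of $\log n$ in the last term. Simple tests, valid for every sample size, attain this order. We also prove, with no logarithmic loss, that for $C=O(n)$ some experiment has a detection limit $o(n)$ if and only if $K=o(n)$. In particular, splitting the inventory is nearly optimal for the inventories above, and when a catalogue of order $n$ goods has bounded stocks, no experiment is uniformly consistent.
\end{abstract}

\maketitle

\section{Introduction}

The owner of a website who runs an A/B test wants to know which of two versions would sell more if it were shown to everybody. With a finite inventory, the usual experiment answers a different question, since a unit sold by one version is lost to the other. Bohle, Marynych and Meiners \cite{BMM} quantified this for one scarce good and the chi-squared test. They left the construction of valid tests to future work. They also observed that splitting the items between the versions would remove the dependence, at the price of reducing the customers' choice.

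In the present paper we study all experiments at once, for any number of goods and any pattern of substitution between them. We determine how small an effect can be detected, and how this depends on the inventory and on the number of visitors whose choice is reduced.

\begin{example}[Two rankings, take 1]\label{ex:1}
In the main example of \cite{BMM}, there are $n=4\,000\,000$ visitors, one unlimited good, and $1\,000$ units of a popular good. One ranking algorithm puts the popular good first and the other puts it far down. Used alone, they sell equally much. On shared inventory the first takes most of the popular good, and the chi-squared test at level $5\%$ rejects with probability about $18\%$.

Giving $500$ units to each algorithm repairs this. Now suppose instead that the website offers many hotels with a few rooms each. An algorithm with half of the rooms and half of the visitors faces a market in which random stockouts matter more than in the real one, and each stockout diverts demand to other hotels. So the split experiment has a bias of its own. The owner could try to estimate this bias, switch between the versions over time, or probe the visitors with assortments chosen in the light of earlier sales. The question is whether any of this helps.
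\end{example}

We give three answers. They concern independent visitors who buy at most one unit according to a preference list. Write $c_1,\ldots,c_K$ for the stocks of the scarce goods and $C$ for their sum.

First, two scaled-down copies of the inventory yield a test that keeps its level for all preferences and all sample sizes (Theorem \ref{thm:test}).

Second, if $2\max_jc_j\le C\le n/8$, then for every limit $m$ on the number of visitors with reduced choice, either this test or a test on shared inventory is minimax optimal up to a power of $\log n$ (Theorem \ref{thm:main}). If nobody's choice may be reduced, the detection limit is of the exact order $\sqrt n+C$. Thus the critical stock $\sqrt n$ found in \cite{BMM} for one test is a barrier for all tests. If everybody's choice may be reduced, the limit is $\sqrt n+\sum_j\sqrt{c_j}$, up to the logarithmic factor.

Third, if $C=O(n)$, a detection limit $o(n)$ is possible exactly when $K=o(n)$ (Theorem \ref{thm:small}).

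The lower bounds are the main contribution. The split design is not new. Liu, Mao and Kang \cite{LMK} developed it for advertising budgets and note an inventory version. They prove unbiasedness under the assumption that a scaled-down market has the same mean outcome per visitor as the full one. Lemma \ref{lem:sub} bounds the error in this assumption. Related errors of fluid approximations under substitution are studied in \cite{HS,ZMT}, and the cost of isolating the two arms is studied in \cite{SYLZ}.

Other work analyzes particular designs and estimators. The biases of customer-side, listing-side and two-sided randomization are computed in \cite{JLLW,LZJW}. Bias corrections are given in \cite{FLPZ} for Markov chains and in \cite{BDL} for platforms that choose the matching themselves. In \cite{JLMW}, the naive test is shown to keep its level in a model with identical listings, provided the treatment moves all booking probabilities in the same direction. We know of no earlier work that determines the detection limit over all adaptive experiments on a given inventory.

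\section{Model assumptions}

\subsection{Goods, visitors and experiments}

There are $K\ge1$ scarce goods with known stocks $\bc=(c_1,\ldots,c_K)\in\N^K$, and a good $0$ in unlimited supply. Put $C=\sum_jc_j$. A \emph{list} is a possibly empty sequence of distinct goods. A \emph{market} is a pair $(\mu_0,\mu_1)$ of probability distributions on lists, one for each version. There are $n\ge2$ visitors, and $m\in\{0,\ldots,n\}$ is given.

\begin{itemize}
\item[(A1)] Before visitor $t$ arrives, the website chooses a version $I_t\in\{0,1\}$ and a set $S_t$ of goods that are in stock. The choice may depend on all earlier observations and on independent randomness.
\item[(A2)] Given the past and this choice, the list of visitor $t$ has law $\mu_{I_t}$. She buys one unit of the first good on her list that belongs to $S_t$, and nothing if there is no such good. The website observes what she buys.
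\item[(A3)] Visitor $t$ is \emph{restricted} if $S_t$ omits a good that is in stock. At most $m$ visitors are restricted.
\end{itemize}

Assumption (A1) covers coin tosses, gradual rollouts, switchbacks, splits of the inventory or of the catalogue, and adaptive combinations of these. Assumption (A2) is the standard model of substitution after stockouts \cite{MvR,HS}. It contains every random utility model with unit demand. Unlike the general model of \cite{BMM}, it excludes purchases of several units. In (A3), the case $m=0$ means shared inventory, and $m=n$ imposes no constraint.

\begin{example}[Two rankings, take 2]\label{ex:2}
Call the popular good in Example \ref{ex:1} good $1$. Let $\mu_0$ give the lists $(0)$, $(1)$, $(1,0)$ the probabilities $0.048$, $0.002$, $0.002$, and let $\mu_1$ give them the probabilities $0.01$, $0.04$, $0.04$. The remaining mass is on the empty list. This reproduces the purchase probabilities in \cite{BMM}, both before and after the stockout.
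\end{example}

\subsection{The detection limit}

Let $V(\mu)$ be the expected number of sales to $n$ unrestricted visitors whose lists have law $\mu$. The effect of adopting version $1$ is
\[
\Delta=V(\mu_1)-V(\mu_0).
\]
We test the hypothesis $\Delta\le0$. Say that an experiment and a decision rule \emph{detect} $\delta>0$ if they reject with probability at most $0.05$ in every market with $\Delta\le0$, and with probability at least $0.95$ in every market with $\Delta\ge\delta$. The \emph{detection limit} $\delta^*=\delta^*(n,\bc,m)$ is the infimum of all $\delta$ that can be detected under (A1) through (A3). Since $\Delta\le n$, we have $\delta^*\le n$.

With the convention $1/0=\infty$, we put
\[
E_m=\sqrt n+\min\Big\{C,\frac n{\sqrt m}\Big\},\qquad
R_m=\sum_{j=1}^K\min\Big\{c_j,\sqrt{\frac{c_jn}{m}}\Big\}.
\]
Thus $R_0=C$ and $R_n=\sum_j\sqrt{c_j}$.

\section{Testing for the larger number of sales}

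\subsection{A test that keeps its level}

Let $1\le k\le n/2$. The \emph{split experiment of size $k$} divides the first $2k$ visitors at random into two groups of size $k$. Group $i$ sees version $i$ and is served from its own allotment of $\lfloor kc_j/n\rfloor$ units of each scarce good $j$, together with good $0$. Later visitors are unrestricted and are not used. Let $L^{(i)}$ be the number of sales in group $i$, and put
\begin{equation}\label{eq:est}
\widehat\Delta=\frac nk\big(L^{(1)}-L^{(0)}\big).
\end{equation}

\begin{theorem}\label{thm:test}
Let $\alpha\in(0,1)$ and $z_\alpha=n\sqrt{\log(1/\alpha)/k}+4R_k$. For every inventory and every market, the split experiment of size $k$ satisfies
\[
\Prob(\widehat\Delta-\Delta\ge z_\alpha)\le\alpha
\qquad\text{and}\qquad
\Prob(\widehat\Delta-\Delta\le-z_\alpha)\le\alpha.
\]
Hence rejecting when $\widehat\Delta\ge z_\alpha$ gives a test of level $\alpha$, with power at least $1-\alpha$ if $\Delta\ge2z_\alpha$.
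\end{theorem}

If $R_n$ is small, the usual test may be applied to the split data. For $k=n/2$, the chi-squared statistic is
\[
\chi^2=\frac{(L^{(1)}-L^{(0)})^2}{n\hat p(1-\hat p)},\qquad \hat p=\frac{L^{(0)}+L^{(1)}}n.
\]
Let $\theta_i$ be the probability under $\mu_i$ that the list contains good $0$.

\begin{corollary}\label{cor:chi}
Let $n\to\infty$ through even numbers and $k=n/2$. Let the inventory and the market vary so that $\sum_j\sqrt{c_j}=o(\sqrt n)$, $\theta_0,\theta_1\to\theta\in(0,1)$ and $\Delta/\sqrt n\to d\in\mathbb R$. Then
\[
\chi^2\ \to\ \Big(\mathcal N+\frac d{2\sqrt{\theta(1-\theta)}}\Big)^2
\]
in distribution, where $\mathcal N$ is standard normal.
\end{corollary}

\begin{example}[Two rankings, take 3]
In Example \ref{ex:2} with $c_1\sim\sqrt n/2$, both versions have $V(\mu_i)=0.05n+c_1/2+o(1)$. So $d=0$, and after splitting the rejection probability tends to $5\%$. The shift in Corollary \ref{cor:chi} is proportional to the true effect, whereas the shift in \cite{BMM} reflects the competition between the versions.
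\end{example}

\subsection{The detection limit for a given inventory}

The following is our main result.

\begin{theorem}\label{thm:main}
For all $n$, $\bc$ and $m$,
\[
\delta^*(n,\bc,m)\le14\,(E_m+R_m).
\]
There is an absolute constant $a_0>0$ such that, whenever $2\max_jc_j\le C\le n/8$,
\[
\delta^*(n,\bc,m)\ge a_0\Big(E_m+\frac{R_m}{(\log n)^{110}}\Big).
\]
\end{theorem}

The lower bound holds for each such inventory; only the preferences are chosen in the worst way. We have not optimized the exponent, and the lower bound should be read as a statement about orders of growth. Since $R_m\le K\min\{C,n/\sqrt m\}$ and $R_m\le C$ under these assumptions, the two bounds agree up to constants if $K$ is bounded or if $m\le(n/C)^2$.

\begin{example}[Two rankings, take 4]
Suppose that $K\ge2$ hotels have equally many rooms and that $C=n/8$. Up to the logarithmic factor, the smallest detectable change in the conversion rate is
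\[
\delta^*/n\approx\min\big\{1,\sqrt{K/m}\big\}.
\]
With unlimited inventory it would be of order $1/\sqrt n$. So the role of the sample size is played by the number of restricted visitors per good. To detect a change $\varepsilon$, about $K/\varepsilon^2$ visitors must be restricted, however many others there are.
\end{example}

Theorem \ref{thm:main} also shows, for the inventories that it covers, when the classical precision $\delta^*=O(\sqrt n)$ is available. If $m=o(n)$, this is the case if and only if $C=O(\sqrt n)$. If $m=n$, it is sufficient that $\sum_j\sqrt{c_j}=O(\sqrt n)$, and necessary that $\sum_j\sqrt{c_j}=O(\sqrt n(\log n)^{110})$.

\subsection{Many goods with few units each}

Because of the logarithmic factor, Theorem \ref{thm:main} leaves open whether a catalogue of unique items admits a consistent test with a slow rate. It does not.

\begin{theorem}\label{thm:small}
For every $\varepsilon>0$ there is $\eta>0$ such that the following holds for all large $n$. If at least $\varepsilon n$ goods have stock at most $1/\varepsilon$, then $\delta^*(n,\bc,m)\ge\eta n$ for every $m$.

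Consequently, for any sequence of inventories with $C=O(n)$,
\[
\delta^*(n,\bc,n)=o(n)\quad\text{if and only if}\quad K=o(n).
\]
In that case $\delta^*(n,\bc,m)=o(n)$ as soon as $m/K\to\infty$.
\end{theorem}

The two lower bounds have different causes. Theorem \ref{thm:main} uses that one version is seen by at most half of the visitors. Theorem \ref{thm:small} uses in addition that the website learns about a good by offering it, and may lose the good by doing so.

\section{Proofs}

We write $X\lesssim Y$ for $X=O(Y)$. The bounded differences, Azuma, Efron--Stein and Pinsker inequalities are used in their standard forms, see \cite{BLM}.

\subsection{Subsampling and the upper bounds}

In the next two lemmas, a fixed sequence of lists is served in order and without restrictions.

\begin{lemma}\label{lem:lip}
Adding one unit of stock, or inserting one visitor, increases the number of sales by $0$ or $1$. Hence replacing one list changes it by at most $1$.
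\end{lemma}

\begin{proof}
Compare two runs, the first of which has one extra unit. They agree until a visitor buys that unit while the good is sold out in the second run. If she buys nothing or good $0$ in the second run, the inventories agree from then on, and the difference in sales is $1$ or $0$. If she buys another scarce good, the numbers of sales agree and the first run again has one extra unit, so the argument repeats.

An inserted visitor affects the others only if she buys a scarce unit. Then she adds one sale, and the later sales decrease by $0$ or $1$.
\end{proof}

The next proof describes a run by its sellout times, in the spirit of the cutoffs of \cite{AL}.

\begin{lemma}\label{lem:sub}
Let $L$ be the number of sales to $n$ visitors with stocks $c_j$. Let $p=k/n$, and let $L'$ be the number of sales to a uniformly chosen subsequence of $k$ visitors with stocks $\lfloor pc_j\rfloor$. Then $|\E L'-pL|\le2pR_k$.
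\end{lemma}

\begin{proof}
Let $X_j$ be the number of chosen visitors who buy good $j$ in the full run. Put $c_j'=X_j$ if good $j$ sells out in the full run, and $c_j'=\max\{X_j,\lfloor pc_j\rfloor\}$ otherwise.

With stocks $c_j'$, every chosen visitor does the same as in the full run. Indeed, suppose this holds for her predecessors. A good $j$ that she skipped in the full run was sold out before she arrived. Its $X_j=c'_j$ chosen buyers therefore precede her, and it is sold out again. The good that she bought, if any, is still available because $c_j'\ge X_j$. So the expected number of sales with stocks $c'_j$ is $pL$, and Lemma \ref{lem:lip} gives
\[
|\E L'-pL|\le\sum_j\E\big|c_j'-\lfloor pc_j\rfloor\big|.
\]
The variable $X_j$ is hypergeometric, with $\Var X_j\le\E X_j\le pc_j$, and $\E X_j=pc_j$ if $j$ sells out. If $pc_j<1$, the $j$th summand is $\E X_j\le pc_j$. Otherwise it is at most $\E|X_j-\E X_j|+1\le2\sqrt{pc_j}$.
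\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
A random subsequence of i.i.d.\ lists is i.i.d. Hence Lemma \ref{lem:sub} yields
\begin{equation}\label{eq:bias}
\big|\tfrac nk\E L^{(i)}-V(\mu_i)\big|\le2R_k,\qquad i=0,1.
\end{equation}
By Lemma \ref{lem:lip}, $\widehat\Delta$ is a function of $2k$ independent lists, each of which can change it by at most $n/k$. By the bounded differences inequality, each tail of $\widehat\Delta-\E\widehat\Delta$ beyond $z$ has probability at most $\exp(-kz^2/n^2)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:chi}]
Let $B^{(i)}\sim\Bin(k,\theta_i)$ count the lists in group $i$ that contain good $0$. Deleting a visitor changes $L^{(i)}-B^{(i)}$ only if she bought a scarce unit, and then by at most $1$. The Efron--Stein inequality gives
\[
\Var(L^{(i)}-B^{(i)})\le C\le R_n^2=o(n).
\]
Together with \eqref{eq:bias}, this shows that $L^{(i)}=V(\mu_i)/2+B^{(i)}-k\theta_i+o_\Prob(\sqrt n)$. Also $\hat p\to\theta$ in probability, because $0\le L^{(i)}-B^{(i)}\le C$. The claim follows from the central limit theorem for the independent variables $B^{(0)}$ and $B^{(1)}$.
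\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
If $m\ge2$, Theorem \ref{thm:test} with $k=\lfloor m/2\rfloor\ge m/3$ gives $\delta^*\le6n/\sqrt m+14R_m$.

For any $m$, we may instead use \eqref{eq:est} on shared inventory with $k=\lfloor n/2\rfloor\ge n/3$. We still have $0\le L^{(i)}-B^{(i)}\le C$, and likewise $0\le V(\mu_i)-n\theta_i\le C$. So $\widehat\Delta-\Delta$ is within $4C$ of the centered version of $\frac nk(B^{(1)}-B^{(0)})$. The same tail bound as above gives $\delta^*\le6\sqrt n+8C$. These two estimates and $\delta^*\le n$ prove the claim.
\end{proof}

\subsection{Reduction to one version}

Let $G$ be a set of scarce goods. A \emph{half experiment} on $G$ is an experiment with a single version, the goods $G\cup\{0\}$, at most $n/2$ visitors and at most $m$ restricted visitors. A measure of mass at most $1$ on nonempty lists is regarded as a law by putting the remaining mass on the empty list.

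We call $G$ \emph{$\gamma$-hard} if there are random measures $\nu^0,\nu^1$ of mass at most $1/5$ on nonempty lists from $G\cup\{0\}$ such that, with $v^h=\E V(\nu^h)$, the following hold.
\begin{itemize}
\item[(H1)] $v^1-v^0\ge\gamma$, and $\Prob(|V(\nu^h)-v^h|>\gamma/8)\le0.01$ for $h=0,1$.
\item[(H2)] For every $w\in[1/5,1/2]$ and every half experiment on $G$, the laws of the data under $\nu^0+w\delta_{(0)}$ and $\nu^1+w\delta_{(0)}$ have total variation distance at most $0.1$.
\end{itemize}
In (H2), the measure $\nu^h$ is drawn once before the experiment and is not observed, and $\delta_{(0)}$ is the point mass at the list $(0)$.

\begin{lemma}\label{lem:red}
If there are two disjoint $\gamma$-hard sets $G_0,G_1$, then $\delta^*\ge\gamma/4$.
\end{lemma}

\begin{proof}
Let $\nu_i^h,v_i^h$ belong to $G_i$. Since $v_i^h,\gamma\in[0,n/5]$, there are $w_0,w_1\in[1/5,1/2]$ with
\[
(v_1^1+w_1n)-(v_0^0+w_0n)=\gamma/2.
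\]
Under $\Prob_{h_0h_1}$, draw $\mu_i=\nu_i^{h_i}+w_i\delta_{(0)}$ independently for $i=0,1$. Note that $V(\mu_i)=V(\nu_i^{h_i})+w_in$. By (H1), with probability at least $0.98$ we have $\Delta\ge\gamma/4$ under $\Prob_{01}$, and $\Delta<0$ under $\Prob_{00}$ and $\Prob_{11}$. A test that detects $\gamma/4$ would therefore reject with probability at least $0.93$ under $\Prob_{01}$, and at most $0.07$ under $\Prob_{00}$ and $\Prob_{11}$.

Let $A_i$ be the event that the test rejects and at most $n/2$ visitors see version $i$. A half experiment on $G_i$ can decide whether $A_i$ occurs. It simulates the other version, whose visitors never buy from $G_i$, and stops if it runs out of visitors. By (H2),
\[
\Prob_{01}(A_0)\le\Prob_{11}(A_0)+0.1\le0.17,\qquad
\Prob_{01}(A_1)\le\Prob_{00}(A_1)+0.1\le0.17.
\]
Since rejection implies $A_0\cup A_1$, this is a contradiction.
\end{proof}

\begin{proposition}\label{prop:E}
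If $2\max_jc_j\le C\le n/8$, then $\delta^*\gtrsim E_m$.
\end{proposition}

\begin{proof}
For $w\in[1/5,1/2]$, the relative entropy of a Bernoulli law with mean $w+z$ with respect to one with mean $w$ is at most $25z^2/4$. Take $\nu^h=h\delta_{(0)}/(20\sqrt n)$. The chain rule and Pinsker's inequality show that the empty set is $(\sqrt n/20)$-hard. So $\delta^*\ge\sqrt n/80$, and we may assume that $C$ exceeds a large absolute constant.

Divide the scarce goods into two sets by adding each good in turn to the set with less stock. Each set then has stock at least $C/4$. Let $G$ be one of them, with stock $g$, and put
\[
q=\frac{4g}{3n}\le\frac16,\qquad z=\min\Big\{1,\frac1{20q\sqrt m}\Big\}.
\]
Under $\nu^h$, with probability $q$ a visitor lists all of $G$ in a fixed order. With conditional probability $hz$ she appends good $0$. Then
\[
v^1-v^0=z\,\E(\Bin(n,q)-g)^+\ge zg/3\ge\tfrac1{80}\min\{C,n/\sqrt m\}.
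\]
In a half experiment the expected number of such visitors is at most $2g/3$. By Chebyshev's inequality, $G$ is exhausted with probability $O(1/g)$. Stop the experiment if this happens. Before that, the law of a purchase depends on $h$ only if the visitor is offered nothing from $G$, and then she is restricted. So the stopped experiments have relative entropy at most $25m(qz)^2/4\le1/64$, and total variation distance less than $0.09$. Hence (H2) holds and Lemma \ref{lem:red} applies.
\end{proof}

\subsection{Proof of the lower bound in Theorem \ref{thm:main}}

We use two priors with matching moments, a method from the estimation of functionals \cite{LNS,WY}. We obtain them from the argument of Nisan and Szegedy \cite{NS} that the Boolean OR has large approximate degree, in the dual form used in \cite{BIVW}. In our market, one slightly less popular good is hidden among many. A full run exposes it, since it alone remains in stock, whereas half a run hardly notices it. Visitors who accept any of the goods then make the sales depend on whether such a good exists.

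By Proposition \ref{prop:E}, we may assume that $n$ is large and $R_m\ge E_m(\log n)^{110}$. All asymptotic statements below are uniform in $\bc$ and $m$. As $R_m\le C$, the minimum in $E_m$ equals $n/\sqrt m$. With $\rho=m/n$ we thus have
\begin{equation}\label{eq:Rlarge}
\sqrt{n/\rho}\,(\log n)^{110}\le R_m\le n.
\end{equation}
Put $\kappa=0.51$ if $\rho>0.1$, and $\kappa=5\rho$ otherwise. Then $\kappa\le0.51$ and $0.51\le\kappa/\rho\le5.1$.

\medskip\noindent\emph{Step 1: Lots of nearly equal stock.}
A \emph{lot} is a set of goods that always appears on lists as a whole and in a fixed order. In an unrestricted run it acts as a single good. Let $s_*=\lceil\kappa^{-1}\log n\rceil$. By \eqref{eq:Rlarge}, $100s_*\le n$.

Divide the goods with $c_j\ge s_*$ into $O(\log n)$ classes, each with stocks in an interval $[s,1.01s]$, and let each such good be a lot. The other goods form one more class. Pack them greedily into lots with stocks in $[s,1.01s]$, where $s=100s_*$, leaving a remainder of stock less than $s$. A class with $M$ lots contributes $O((M+1)\sqrt{s/\kappa}\sqrt{\log n})$ to $R_m$. For the last class, this follows from $\kappa s\lesssim\log n$.

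Consider the class with the largest contribution. By \eqref{eq:Rlarge} and $s\le n$, it provides $M$ disjoint lots with stocks $s_j\in[s,1.01s]$ such that
\begin{equation}\label{eq:lots}
\kappa s\ge\log n,\qquad M\ge(\log n)^{108},\qquad M\sqrt{s/\kappa}\ge R_m/(\log n)^2.
\end{equation}
Define
\begin{gather*}
D=\lceil\log n\rceil,\qquad \Lambda=4D^2,\qquad W=\Lambda^{50},\qquad
\beta=\Big\lfloor\frac M{10(\Lambda W+1)}\Big\rfloor,\\
x=\sqrt{\frac{1.15\log W}{\kappa s}},\qquad y=\frac x{100},\qquad \gamma=\frac{\beta ys}6.
\end{gather*}
Since $\Lambda W$ is of order $(\log n)^{102}$, we get from \eqref{eq:Rlarge} and \eqref{eq:lots} that
\begin{equation}\label{eq:scales}
x\to0,\qquad y\sqrt s\to\infty,\qquad \beta/\Lambda^2\to\infty,\qquad
\gamma\gtrsim R_m/(\log n)^{104}\ge\sqrt n(\log n)^6.
\end{equation}
By Lemma \ref{lem:red}, it suffices to show that the union of any $\lfloor M/2\rfloor$ of the lots is $\gamma$-hard.

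\medskip\noindent\emph{Step 2: One block.}
For a finite measure $\lambda$ on lists, with mass $|\lambda|$, let visitors with list $l$ arrive on $[0,1]$ according to a Poisson process of rate $\lambda(l)$, independently for different $l$. Let $F(\lambda)$ be the expected number of sales. Equivalently, there are $\Poi(|\lambda|)$ visitors with i.i.d.\ lists of law $\lambda/|\lambda|$. Lemma \ref{lem:lip} gives $|F(\lambda)-F(\lambda')|\le\|\lambda-\lambda'\|_1$.

A \emph{block} consists of a \emph{timer} lot, with stock $s_0$, and $\Lambda$ rows of $W$ lots each. Let $\xi\in\{0,1\}^\Lambda$. In each row $r$ with $\xi_r=1$, one lot is chosen uniformly and independently and called \emph{slow}. All other lots in the rows are \emph{fast}. There are two kinds of visitors.
\begin{itemize}
\item The \emph{own buyers} of a lot $j$ in a row list only that lot. Their rate is $s_j(1+x)$ if it is fast and $s_j(1-3y)$ if it is slow.
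\item \emph{Searchers} list the timer and then all other lots of the block in a fixed order. Their rate is $s_0(1+y)$.
\end{itemize}
Let $U$ be the number of searchers who arrive after the timer has sold out. Then $\E|U-ys_0|\le\sqrt{2s_0}=o(ys)$. If these $U$ visitors are deleted, the expected number of sales in the block, averaged over the positions of the slow lots, is an affine function of $\xi$. Let $\phi(\xi)$ be the expected increase when they are restored. By Lemma \ref{lem:lip}, $0\le\phi\le\E U$. We claim that
\begin{equation}\label{eq:OR}
\phi(0)=o(\E U),\qquad \phi(\xi)=(1-o(1))\E U\quad\text{if }\textstyle\sum_r\xi_r=1.
\end{equation}

Let $\sum_r\xi_r\le1$. By Chebyshev's inequality, with probability $1-o(1)$ the timer is in stock at time $1-2y$, we have $U\le2ys$, and the slow lot $j$, if there is one, has at most $s_j-2ys$ own buyers in total. The number of own buyers of a fast lot $j$ up to time $1-2y$ is Poisson with mean $s_j(1+(0.98-o(1))x)$. Recall that $\Prob(\Poi(u)\le u-z)\le e^{-z^2/(2u)}$. Since $\kappa\le0.51$, this number is less than $s_j$ with probability at most
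\[
\exp(-0.47sx^2)\le W^{-1.05}.
\]
There are at most $\Lambda W=W^{1.02}$ fast lots, so with probability $1-o(1)$ all are sold out before the timer. On these events the $U$ late searchers buy nothing if $\xi=0$. Otherwise they all buy from the slow lot and displace nobody. The contribution of the exceptional events is $o(ys)$, because $\E|U-ys_0|=o(ys)$. This proves \eqref{eq:OR}.

\medskip\noindent\emph{Step 3: Two priors.}
Suppose that a polynomial of degree at most $D$ is within $0.1$ of $\phi/\E U$ on $\{0,1\}^\Lambda$. Its average over $\{\sum_r\xi_r=k\}$ is a polynomial $P(k)$ of degree at most $D$. We have $P(k)\in[-0.1,1.1]$ for $k=0,\ldots,\Lambda$, and $P(1)-P(0)\ge0.7$ by \eqref{eq:OR}. So $b=\max_{[0,\Lambda]}|P'|\ge0.7$, and $P$ maps $[0,\Lambda]$ into an interval of length $1.2+b$. Markov's inequality for polynomials gives $b\le D^2(1.2+b)/\Lambda$, that is, $b\le0.4$. Hence there is no such polynomial.

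By linear programming duality, there is a signed measure $\sigma$ on $\{0,1\}^\Lambda$ with $\|\sigma\|_1=1$ that annihilates all polynomials of degree at most $D$ and satisfies $\int\phi\,d\sigma\ge0.1\,\E U$. Then $\pi^1=2\sigma^+$ and $\pi^0=2\sigma^-$ are probability measures with equal moments up to order $D$. The affine part of the sales has the same mean under both. So the expected sales in the block under $\pi^1$ exceed those under $\pi^0$ by at least $0.2\,\E U\ge(0.2-o(1))ys$.

Form $\beta$ disjoint blocks, which uses at most $M/10$ lots. In each block draw $\xi$ independently from its measure $\pi^h$, and let $\lambda^h$ be the resulting random measure of rates. Then
\begin{equation}\label{eq:gap}
\E F(\lambda^1)-\E F(\lambda^0)\ge(1.2-o(1))\gamma.
\end{equation}
The number $u=\E|\lambda^h|$ does not depend on $h$, since first moments agree. Surely $|\lambda^h|=(1+o(1))u$, and $2s\le u\le0.11Ms$. In each block the rates differ from those for $\xi=0$ by at most $2\Lambda xs$ in total. By independence and \eqref{eq:scales},
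\begin{equation}\label{eq:conc}
\text{$F(\lambda^h)$ and $|\lambda^h|$ have standard deviation at most }2\Lambda xs\sqrt\beta=o(\gamma).
\end{equation}

\medskip\noindent\emph{Step 4: A smaller sample does not reveal $h$.}
Consider the \emph{Poisson sample}, in which each list $l$ occurs $\Poi(\kappa\lambda^h(l))$ times, independently given $\lambda^h$. We show that its laws for $h=0,1$ are at distance $o(1)$. The numbers of searchers carry no information.

Let $Q_r^0$ and $Q_r^1$ be the laws of the counts in row $r$ for $\xi_r=0$ and $\xi_r=1$. Then $dQ_r^1/dQ_r^0=W^{-1}\sum_jZ_j$, where $Z_j$ is the likelihood ratio of slow against fast for lot $j$. Under $Q_r^0$, the $Z_j$ are independent with mean $1$. With $d=1.03x/(1+x)$,
\begin{align*}
\log\E Z_j^{3/2}&=\kappa s_j(1+x)\big((1-d)^{3/2}-1+\tfrac32d\big)\\
&\le\big(\tfrac38+o(1)\big)\cdot1.01\cdot1.03^2\cdot1.15\,\log W\le0.465\log W.
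\end{align*}
The inequality of von Bahr and Esseen \cite{vBE} states that $\E|\sum_jX_j|^p\le2\sum_j\E|X_j|^p$ for independent centered variables and $1\le p\le2$. Taking $p=3/2$ and $X_j=Z_j-1$, we obtain
\[
\|Q_r^1-Q_r^0\|_1=\E\Big|\frac1W\sum_j(Z_j-1)\Big|\le(4W^{-0.035})^{2/3}\le W^{-0.02}=\frac1\Lambda.
\]
Given $\xi$, the counts in a block have law $\bigotimes_r(Q_r^0+\xi_r(Q_r^1-Q_r^0))$. Expand this product and integrate against $\pi^1-\pi^0$. The terms of degree at most $D$ in $\xi$ cancel. The rest has norm at most
\[
\sum_{k>D}\binom\Lambda k\Lambda^{-k}\le\frac1{D!}.
\]
Summing over the blocks gives at most $n/D!=o(1)$.

\medskip\noindent\emph{Step 5: The market.}
If $\rho\le0.1$, choose further lots with total stock $g\in[2u,3u]$ and call them the \emph{gate}. This needs at most $0.33M$ lots, so enough are available. If $\rho>0.1$, the gate is empty and $g=0$. Put $q=(g+u)/n$, so that $q\le0.44C/n<1/5$. Under $\nu^h$, a visitor is \emph{active} with probability $q$. An active visitor lists the gate in a fixed order, followed by a \emph{tail} drawn from $\lambda^h/|\lambda^h|$.

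In a full run there are $X\sim\Bin(n,q)$ active visitors. The first $g$ buy the gate, and the other $(X-g)^+$ act according to their tails. Comparing this number with $\Poi(|\lambda^h|)$ and using Lemma \ref{lem:lip}, we get
\[
|V(\nu^h)-g-F(\lambda^h)|\le\big||\lambda^h|-u\big|+O(\sqrt n).
\]
Now (H1) follows from \eqref{eq:scales}, \eqref{eq:gap} and \eqref{eq:conc}.

For (H2), we count the tails needed to simulate a half experiment. Whether a visitor is active, has the list $(0)$, or has the empty list can be simulated without knowing $\lambda^h$. If $g=0$, we need one tail for each active visitor. Their number is dominated by a binomial variable with mean at most $u/2$. If $g>0$, the expected number of active visitors is at most $3g/4$, so with probability $1-o(1)$ the gate is never exhausted. An unrestricted active visitor then buys the first good of the gate that is in stock. Thus we need tails only for restricted active visitors. A visitor is restricted before her list is drawn, so their number is dominated by $\Bin(m,q)$, whose mean is at most $4\rho u$.

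In both cases the mean is at most $0.985\kappa u$, and $\kappa u\to\infty$. With probability $1-o(1)$, we therefore need fewer than $0.99\kappa u$ tails, while the Poisson sample contains more. In random order, the lists in that sample are i.i.d.\ tails given $\lambda^h$ and the sample size. So the data can be generated from the Poisson sample by a rule that does not depend on $h$, up to an error $o(1)$ in total variation. Step 4 gives (H2), and the proof is complete.\qed

\subsection{Proof of Theorem \ref{thm:small}}

We first deduce the second part from the first. Let $C=O(n)$. If $m/K\to\infty$, then $E_m=o(n)$ and $R_m\le\sqrt{KCn/m}=o(n)$, so the upper bound in Theorem \ref{thm:main} applies. If $K\gtrsim n$ along a subsequence, then at least half of the goods have stock at most $2C/K=O(1)$, so the first part applies.

For the first part, note that at least $\varepsilon^2n$ goods have the same stock $c\le1/\varepsilon$. Let $T\ge100$ be a sufficiently large constant, depending on $c$. Put
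\[
N=\big\lfloor n\min\{\varepsilon^2/2,\,1/(20T)\}\big\rfloor.
\]
By Lemma \ref{lem:red}, it suffices to show that a set $G$ of $N$ goods with stock $c$ is $\gamma$-hard for some $\gamma\gtrsim n$. In this subsection, constants may depend on $\varepsilon$, $c$ and $T$.

We divide $G$ into two hidden classes $A$ and $B$. The two markets will differ appreciably only on assortments with many goods of $B$ and almost none of $A$. A full run reaches such an assortment. We shall show that a half experiment cannot assemble one.

\medskip\noindent\emph{Step 1: The market.}
Assign each good of $G$ to $A$ or $B$ by a fair coin. Put
\[
\omega=TN/n\le\tfrac1{20},\qquad \ell=\lfloor n^{0.4}\rfloor,\qquad
\epsilon_2=e^{-1.1T},\qquad\epsilon_3=e^{-1.7T}.
\]
Lists are formed from independent uniform draws from $G$, some of which are kept. Later repetitions of a kept good are deleted. Under $\nu^h$ there are three types of visitors.
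\begin{enumerate}
\item With probability $2\omega$, there is one draw. It is kept if it lies in $A$, and with probability $1/2$ if it lies in $B$.
\item With probability $\epsilon_2\omega$, there are $\ell$ draws. Each is kept if it lies in $B$, and independently with probability $1/2$ if it lies in $A$.
\item With probability $\epsilon_3\omega$, there are $\ell$ draws of which those in $A$ are kept, followed by $J$ draws of which those in $B$ are kept. Here $J$ has the law $\Bin(3,1/2)$ conditioned on $J\equiv h\pmod2$.
\end{enumerate}
The total mass is at most $4\omega\le1/5$.

For an offered set $S$, let $a=|S\cap A|/N$ and $b=|S\cap B|/N$. Put $g(z)=\sum_{i=0}^{\ell-1}(1-z)^i$. A given good of $S\cap A$ is bought with probability $r_AT/n$, and a given good of $S\cap B$ with probability $r_BT/n$, where
\begin{equation}\label{eq:rates}
\begin{aligned}
r_A&=2+\tfrac12\epsilon_2\,g(b+a/2)+\epsilon_3\,g(a),\\
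r_B&=1+\epsilon_2\,g(b+a/2)+\epsilon_3(1-a)^\ell\big(\tfrac32-\tfrac34b+\tfrac h4b^2\big).
\end{aligned}
\end{equation}
Both are nonincreasing in $a$ and in $b$. On $[0,1]$ we have
\begin{equation}\label{eq:g}
\frac1{z+1/\ell}\le g(z)\le\frac2{z+1/\ell},\qquad |g'(z)|\le\ell g(z).
\end{equation}
The first inequality follows from $(1-z)^\ell\le1/(1+\ell z)$, the second from $g(z)\le\min\{\ell,1/z\}$, and the third by termwise differentiation. In particular, $r_A$ and $r_B$ are $O(\ell)$, their logarithms are $O(\ell)$-Lipschitz in $(a,b)$, and $r_B\le2r_A$.

\medskip\noindent\emph{Step 2: Proof of (H1).}
Let $b_*=e^{-T}/4$. We claim that, in a full run with either value of $h$, with probability $1-o(1)$,
\begin{equation}\label{eq:late}
a=0\quad\text{and}\quad b\ge b_*\qquad\text{after each visitor }t\in[0.95n,n].
\end{equation}
The counts of goods used in the proof are within $o(n)$ of their means with probability $1-o(1)$, by the bounded differences inequality.

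The number of goods in $B$ that no visitor of type 1 lists is $(e^{-T}/2+o(1))N$. There are at most $3T\epsilon_2N$ visitors of the other types. For large $T$ this gives $b\ge b_*$ throughout.

A good is sold out once $c$ visitors of type 1 have listed it. So after $0.9n$ visitors, the number of units left in $A$ is at most
\[
cN\big(\Prob(\Poi(1.8T)<c)+o(1)\big)\le\epsilon_3N.
\]
With probability $1-o(1)$, the next $0.05n$ visitors include at least $4\epsilon_3N$ of type 3. As long as $a\ge1/\ell$, each of them buys from $A$ with probability at least $1/2$. Hence $a<1/\ell$ after $3\epsilon_3N$ of them, with probability $1-o(1)$. From then on, by \eqref{eq:g}, each visitor of type 3 buys any given remaining good of $A$ with probability at least $\ell/(2N)$. Some good of $A$ survives the remaining ones with probability at most $N\,\Prob(\Bin(\lfloor\epsilon_3N\rfloor,\ell/(2N))<c)=o(1)$. This proves \eqref{eq:late}.

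Now couple the runs for $h=0$ and $h=1$, with the same classes, so that run $1$ never has more stock of any good than run $0$. This is possible by \eqref{eq:rates}. A good that is in stock in run $1$ is at least as likely to be bought there as in run $0$, so we may let run $1$ sell it whenever run $0$ does. Let $D_t\ge0$ be the excess of sales in run $1$ after $t$ visitors, and let $b^h$ be the current value of $b$ in run $h$. Then $0\le b^0-b^1\le D_t/N$.

If $a=0$, the next visitor buys with probability $\omega f_h(b)$, where
\[
f_h(b)=b+\epsilon_2\big(1-(1-b)^\ell\big)+\epsilon_3\big(\tfrac32b-\tfrac34b^2+\tfrac h4b^3\big).
\]
For large $n$, the function $f_0$ is $2$-Lipschitz on $[b_*,1]$. When \eqref{eq:late} holds in both runs, we therefore have $f_1(b^1)-f_0(b^0)\ge\epsilon_3b_*^3/4-2D_t/N$. As $\omega$ is bounded away from $0$, it follows that
\[
\E D_{t+1}\ge(1-2T/n)\,\E D_t+\omega\epsilon_3b_*^3/5,\qquad 0.95n\le t<n.
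\]
Iterating gives $\gamma:=v^1-v^0=\E D_n\gtrsim n$.

Moving one good to the other class changes a list with probability at most $(\ell+3)/N$. By Lemma \ref{lem:lip}, it changes $V(\nu^h)$ by $O(\ell)$. The Efron--Stein inequality gives $\Var V(\nu^h)=O(n\ell^2)=o(n^2)$, and (H1) follows.

\medskip\noindent\emph{Step 3: Balanced sets.}
Let $\Gamma=e^{0.55T}$. Call an offered set \emph{balanced} if $b\le\Gamma(a+1/\ell)$. For such a set, \eqref{eq:g} gives $g(b+a/2)\ge g(a)/(2\Gamma+2)$. Since $\epsilon_2/\epsilon_3=e^{0.6T}\ge4(\Gamma+1)$, we get
\begin{equation}\label{eq:speed}
r_A-r_B\le1\qquad\text{for balanced sets.}
\end{equation}
Moreover, for a balanced set the laws of the purchase under $h=0$ and $h=1$ have total variation distance at most
\[
(1-a)^\ell b^3\le\Gamma^3\ell^{-3}(1+\ell a)^3e^{-\ell a}=O(\ell^{-3})=o(1/n).
\]

Fix $w$ and a half experiment. By conditioning on its randomness, we may assume that it is deterministic. We may also assume that it uses $\lfloor n/2\rfloor$ visitors. Let $\tau$ be the first $t$ for which $S_t$ is not balanced. Coupling the two experiments step by step, with the same classes, we see that (H2) follows from
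\begin{equation}\label{eq:tau}
\Prob(\tau\le n/2)=o(1)\qquad\text{for }h=0,
\end{equation}
provided the bound is uniform over half experiments and $w$. From now on let $h=0$.

\medskip\noindent\emph{Step 4: Moving a few goods from $B$ to $A$.}
Let $Y_t$ be the outcome for visitor $t$, and let $p_B(\cdot)$ denote the probability of a sequence of outcomes given $B$. Put $k=\lceil2\log_2n\rceil$ and $\Theta=2\cdot3^ce^{T/2}$. We claim that, with probability $1-o(1)$, every $t\le\min\{\tau,n/2\}$ satisfies
\begin{equation}\label{eq:LR}
p_B(Y_1,\ldots,Y_{t-1})\le\Theta^k\,p_{B\setminus U}(Y_1,\ldots,Y_{t-1})
\quad\text{for all }U\subseteq B\text{ with }|U|=k.
\end{equation}

Fix $B$ and $U$. Let $\varrho_i$ be the conditional probability of the observed outcome $Y_i$ under $B\setminus U$, divided by that under $B$. Moving $U$ changes $a$ and $b$ by at most $k/N$. So the purchase probability of any good outside $U$ changes by a factor $1+O(k\ell/n)$. The goods of $U$ are bought with total probability $O(k\ell/n)$ in either case, and the probability of no purchase is at least $0.3$. Hence
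\[
\varrho_i=1+O(k\ell/n)\qquad\text{if }Y_i\notin U.
\]
If $Y_i\in U$, then $\varrho_i\ge1/3$ because $r_B\le2r_A$. This happens at most $ck$ times.

Let $Z_i=(\varrho_i-1)\mathbf 1_{\{Y_i\notin U\}}$, and let $r_A'$ be the value of $r_A$ for $S_i$ after moving $U$. Then $r_A'=r_A+O(k\ell^2/n)=r_A+o(1)$. For $i<\tau$, we obtain from \eqref{eq:speed}
\[
\E[Z_i\mid B,Y_1,\ldots,Y_{i-1}]=|U\cap S_i|\,\frac Tn\,(r_B-r_A')\ge-(1+o(1))\frac{kT}n.
\]
By Azuma's inequality, a given partial sum of the $Z_i$ falls more than $1$ below the sum of their conditional means with probability at most $\exp(-c'n^{0.2}/k^2)$, for a constant $c'>0$. This allows a union bound over the at most $n^{k+1}$ pairs $(U,t)$. Also $\sum_iZ_i^2=O(k^2\ell^2/n)=o(1)$, and $\log(1+z)\ge z-z^2$ for small $|z|$. So with probability $1-o(1)$, for all $U$ and all $t\le\min\{\tau,n/2\}$,
\[
\prod_{i<t}\varrho_i\ge3^{-ck}\exp\big(-(1+o(1))kT/2-2\big)\ge\Theta^{-k}.
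\]
This is \eqref{eq:LR}.

\medskip\noindent\emph{Step 5: Double counting.}
Fix $t\le n/2$. Let $\mathcal E$ be the set of pairs $(B,y)$, with $y$ a sequence of $t-1$ outcomes, for which $\tau=t$ and \eqref{eq:LR} holds. The set $S=S_t\cap G$ is a function of $y$. For $(B,y)\in\mathcal E$ it is not balanced, and $N/\ell\ge k$, so $|S\cap B|\ge\Gamma(|S\setminus B|+k)$. Therefore
\[
\binom{|S\cap B|}k\ge\Gamma^k\binom{|S\setminus B|+k}k.
\]
Averaging \eqref{eq:LR} over the $k$-element subsets $U$ of $S\cap B$ gives
\[
p_B(y)\le\Big(\frac\Theta\Gamma\Big)^k\sum_U\binom{|S\setminus(B\setminus U)|}k^{-1}p_{B\setminus U}(y).
\]
For fixed $y$, a set $B'$ arises as $B\setminus U$ in at most $\binom{|S\setminus B'|}k$ ways. Hence
\[
\sum_{(B,y)\in\mathcal E}2^{-N}p_B(y)\le\Big(\frac\Theta\Gamma\Big)^k\sum_{B',y}2^{-N}p_{B'}(y)=\Big(\frac\Theta\Gamma\Big)^k.
\]
For large $T$ we have $\Theta/\Gamma=2\cdot3^ce^{-0.05T}\le1/2$, so the right-hand side is at most $n^{-2}$. Summing over $t$ and using Step 4 proves \eqref{eq:tau}. No estimate depended on the half experiment or on $w$. The proof is complete.\qed

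\section{Conclusions}

We have determined, up to a logarithmic factor, how well two versions of a website can be compared on one finite inventory when visitors substitute in an unknown way. For the inventories in Theorem \ref{thm:main}, sharing the stock limits the precision to $\sqrt n+\sum_jc_j$. Splitting it improves this to $\sqrt n+\sum_j\sqrt{c_j}$, and no adaptive experiment or bias correction gains more than a power of $\log n$ in the worst case. If there are of order $n$ goods with bounded stocks, no experiment is uniformly consistent. A website with such a catalogue needs assumptions on preferences, or data beyond the purchases made from a single inventory.

Several questions remain open. We do not know how much of the logarithmic factor in Theorem \ref{thm:main} is needed. Our lower bounds use long lists, and the detection limit may be smaller if lists are known to be short. Finally, purchases of several goods at once, and algorithms whose lists react to the remaining stock, lie outside our model, and Lemma \ref{lem:lip} need not hold for them.

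\end{document}
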